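\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newcommand{\LR}{\psi_{\text{LRSE}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\En}{\mathcal{E}}
\begin{document}

\title{Admissibility under Prior-based Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a countable space the least relative surprise estimator is a pointwise limit of Bayes rules for loss functions built from the prior. We ask when it inherits their admissibility. For a normal mean confined to an arbitrary closed countable set, it does so if and only if a random walk whose conductances are pairwise error probabilities is recurrent. Moreover, the largest possible improvement at a point is comparable to a capacity of this walk. In particular, rounding to the integer lattice is inadmissible exactly in dimensions three and higher. For a model on a finitely generated group, the growth rate of the group decides the question instead.
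\end{abstract}

\section{Introduction}

Consider a model $\{f_{\theta}:\theta\in\Theta\}$ of densities with respect to a $\sigma$-finite measure $\mu$ on $\mathcal{X},$ a proper prior on $\Theta,$ and a quantity of interest $\psi=\Psi(\theta).$ We suppose that the range, also written $\Psi,$ is countable and that the marginal prior $\pi_{\Psi}$ is positive. Averaging $f_{\theta}$ over the conditional prior given $\psi$ produces a density $m_{\psi}.$ The relative belief ratio $\pi_{\Psi}(\psi\,|\,x)/\pi_{\Psi}(\psi)$ is proportional to $m_{\psi}(x),$ and a value maximizing it is a \textit{least relative surprise estimate} (LRSE) $\LR(x).$ We assume that the maximum $m_{\ast}(x)=\max_{\psi}m_{\psi}(x)$ is attained and break ties in any measurable way. For $\psi=\theta$ the LRSE is the MLE.

Evans and Jang (2011) gave this estimator a decision-theoretic basis through the prior-based loss functions
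\begin{equation}
L_{\eta}(\theta,\psi)=\frac{I(\Psi(\theta)\neq\psi)}{\max(\eta,\pi_{\Psi}(\Psi(\theta)))}. \label{loss}
\end{equation}
For finite $\Psi$ one can take $\eta=0,$ and the LRSE is a Bayes rule. For infinite $\Psi$ they proved that, when the maximizer is unique, a Bayes rule $\delta_{\eta}$ satisfies $\delta_{\eta}(x)=\LR(x)$ as soon as $\eta\leq\pi_{\Psi}(\LR(x)).$

Every $\delta_{\eta}$ is admissible, so it is tempting to conclude that the LRSE is too. This conclusion is stated as Corollary 4 of Evans and Jang (2024). The threshold for $\eta$ depends on $x,$ however, and we will see that the conclusion fails even for a normal mean with three integer coordinates. This raises a question that does not appear to have been asked: which feature of the set $\Psi$ decides whether admissibility survives the limit $\eta\rightarrow0$?

In Section 2 we express the room for improving on the LRSE in terms of its excess prior risk. Section 3 contains the main result, which answers the question for a normal mean and every closed countable $\Psi\subset\mathbb{R}^{d}.$ The set may have accumulation points and arbitrarily large gaps, and it need have no symmetry. In Section 4 we answer the question for a model on a group, where the criterion is of a different kind. The main result is proved in the Appendix.

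The closest earlier result is that of Khan (1973), who proved that the rounding estimator of Hammersley (1950) is admissible under zero-one loss for a normal mean in $\mathbb{Z}.$ Choirat and Seri (2012) review discrete parameter models and treat admissibility of the MLE for finite parameter sets. That natural estimators can be inadmissible on infinite discrete groups has been known since Blackwell (1951) and Stone (1976). For a mean ranging over all of $\mathbb{R}^{d},$ the phenomenon of Stein (1956) was extended to other losses and to coverage probabilities by Brown (1966) and Joshi (1967). Their improved estimates move continuously, which an estimate confined to $\Psi$ cannot do.

The idea of linking admissibility to recurrence is due to Brown (1971), who proved the equivalence for generalized Bayes estimators of a normal mean with bounded quadratic risk. Eaton (1992) obtained a sufficient recurrence condition in general models, and recent work includes Takanashi and McAlinn (2023) and Roshka (2026). These results concern smooth losses, such as quadratic or Kullback-Leibler loss. Under (\ref{loss}) the excess risk is the integral of a maximum, and the work lies in finding a quadratic form that controls it from both sides.

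\section{Admissibility under Prior-based Loss Functions: The General Case}

A possibly randomized rule $\delta$ reports $\psi$ with probability $\delta_{\psi}(x).$ Its probability of being correct given $\psi$ is $p_{\delta}(\psi)=\int\delta_{\psi}m_{\psi}\,d\mu.$ We write $p(\psi)$ for this probability when the rule is the LRSE, and abbreviate $\LR$ to $\hat{\psi}$ in formulas. The risk given $\psi$ under (\ref{loss}) is a positive multiple of $1-p_{\delta}(\psi).$ So, whatever $\eta$ and $\pi_{\Psi}$ are, $\delta$ dominates the LRSE when $p_{\delta}\geq p$ and $p_{\delta}\neq p.$ Nuisance parameters have been integrated out here. In Sections 3 and 4 there are none, and this is the usual notion of domination. Define the \textit{available gain} at $\psi_{0}$ by
\[
\kappa(\psi_{0})=\sup\{p_{\delta}(\psi_{0})-p(\psi_{0}):p_{\delta}(\psi)\geq p(\psi)\text{ for all }\psi\}\in[0,1].
\]
The LRSE is admissible exactly when $\kappa$ vanishes identically.

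For bounded $w:\Psi\rightarrow[0,\infty)$ put
\[
\epsilon_{w}(x)=\sup_{\psi}w(\psi)m_{\psi}(x)-w(\hat{\psi}(x))m_{\ast}(x)\geq0,\qquad R(w)=\int\epsilon_{w}\,d\mu.
\]
Then $R$ is positively homogeneous and countably subadditive. When $w$ is summable,
\begin{equation}
R(w)=\max_{\delta}\sum_{\psi}w(\psi)(p_{\delta}(\psi)-p(\psi)). \label{excess}
\end{equation}
In particular, if $r_{\eta}$ denotes prior risk under (\ref{loss}), then
\begin{equation}
r_{\eta}(\LR)-r_{\eta}(\delta_{\eta})=R(w_{\eta}),\qquad w_{\eta}=\min(1,\pi_{\Psi}/\eta). \label{weta}
\end{equation}
We also need that truncation at a level $t\geq0$ does not increase the integrand:
\begin{equation}
\epsilon_{\min(w,t)}\leq\epsilon_{w},\qquad\epsilon_{\max(w,t)}\leq\epsilon_{w}. \label{clip}
\end{equation}
In the first inequality the left side is 0 if $w(\hat{\psi}(x))\geq t,$ and otherwise only the supremum changes. In the second, both terms of $\epsilon_{w}$ are replaced by their maximum with $tm_{\ast}(x).$

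The following is a quantitative form, for the present problem, of the classical conditions of Blyth (1951) and Stein (1955).\smallskip

\noindent\textbf{Theorem 1}. The supremum defining $\kappa(\psi_{0})$ is attained, and
\[
\kappa(\psi_{0})=\inf\{R(w):w\geq0\text{ has finite support and }w(\psi_{0})=1\}.
\]

\noindent Proof: Let $k$ be the infimum. By (\ref{excess}), $\kappa(\psi_{0})\leq k.$ Let $\mathcal{D}$ be the set of families $(\delta_{\psi})$ in $L^{\infty}(\mu)$ with $\delta_{\psi}\geq0$ and $\sum_{\psi}\delta_{\psi}\leq1.$ This set is convex and compact in the product of the weak* topologies, and each $p_{\delta}(\psi)$ is continuous on it. For finite $F\ni\psi_{0},$ the set $\{p_{\delta}|_{F}:\delta\in\mathcal{D}\}-[0,\infty)^{F}$ is therefore closed and convex. Its support function is infinite unless $w\geq0,$ and for $w\geq 0$ it equals
\[
\sum_{\psi\in F}w(\psi)p(\psi)+R(w)\geq\sum_{\psi\in F}w(\psi)p(\psi)+kw(\psi_{0}).
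\]
So some $\delta\in\mathcal{D}$ has $p_{\delta}\geq p+kI_{\{\psi_{0}\}}$ on $F.$ By compactness a single $\delta$ works for all $F.$ Assigning the unused probability $1-\sum\delta_{\psi}$ to $\psi_{0}$ completes the proof.\smallskip

The marginal prior can be changed without affecting $m_{\psi}$ or the LRSE. With this freedom, the losses (\ref{loss}) detect admissibility exactly, provided that we look at the prior risks of the Bayes rules instead of their values.\smallskip

\noindent\textbf{Theorem 2}. The LRSE is admissible if and only if, for some positive marginal prior, $\liminf_{\eta\rightarrow0}[r_{\eta}(\LR)-r_{\eta}(\delta_{\eta})]=0.$

\noindent Proof: If $\eta\leq\pi_{\Psi}(\psi_{0}),$ then $\kappa(\psi_{0})\leq R(w_{\eta})$ by (\ref{excess}), so the condition is sufficient. Now suppose $\kappa\equiv0$ and enumerate $\Psi.$ By adding finitely many functions supplied by Theorem 1 and truncating at 1, we obtain successively finitely supported $v_{j}:\Psi\rightarrow[0,1]$ with $R(v_{j})\leq1/j,$ such that $v_{j}=1$ at the first $j$ points and on the supports of $v_{1},\ldots,v_{j-1}.$ Put $a_{j}=2^{-j}/\sum_{\psi}v_{j}(\psi),$ $\pi_{\Psi}=\sum_{j}a_{j}v_{j}$ and $\eta_{j}=\sum_{k\geq j}a_{k}.$ Then
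\[
\min(\pi_{\Psi},\eta_{j})=\sum_{k\geq j}a_{k}v_{k},
\]
since both sides equal $\eta_{j}$ on the supports of $v_{1},\ldots,v_{j-1}$ and equal $\pi_{\Psi}$ elsewhere. Hence $R(w_{\eta_{j}})\leq1/j,$ while $\eta_{j}\rightarrow0.$

\section{Admissibility under Prior-based Loss Functions: The Normal Case}

Let $\Psi\subset\mathbb{R}^{d}$ be closed and countable, and let $x\sim N_{d}(\psi,I/n)$ be the mean of a sample of size $n.$ The LRSE is the point of $\Psi$ nearest to $x,$ which is unique for almost every $x.$ We write $\varphi$ for the $N_{d}(0,I)$ density and $\Phi$ for the $N(0,1)$ distribution function.

Partition $\Psi$ into nonempty \textit{cells} of diameter at most $D,$ in such a way that each closed unit ball meets at most $N$ cells. Intersecting $\Psi$ with a grid of cubes always gives such a partition. If the distances between points of $\Psi$ are bounded away from 0, the cells can be single points. For cells $B,B^{\prime}$ define the conductance
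\begin{equation}
c(B,B^{\prime})=\Phi(-\sqrt{n}\,\dist(B,B^{\prime})/2). \label{cond}
\end{equation}
For two single points this is the probability, when one is true, that the other has the larger relative belief ratio. The sums $\sum_{B^{\prime}}c(B,B^{\prime})$ are bounded, and the \textit{error walk} is the Markov chain that moves from $B$ to $B^{\prime}$ with probability proportional to $c(B,B^{\prime}).$ Its energy and capacity are
\begin{align*}
\En(f) & =\frac{1}{2}\sum_{B,B^{\prime}}c(B,B^{\prime})(f(B)-f(B^{\prime}))^{2},\\
\capa(B) & =\inf\{\En(f):f\text{ has finite support and }f(B)=1\}.
\end{align*}
We use the standard criterion for an irreducible reversible chain (Woess, 2000, Theorem 2.12): it is transient if and only if $\capa(B)>0$ for one, equivalently every, state $B,$ and if and only if there is a unit flow from a state to infinity with finite energy. Our main result, proved in the Appendix, is as follows.\smallskip

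\noindent\textbf{Theorem 3}. There is a constant $C,$ depending only on $d,n,D$ and $N,$ such that for every cell $B$ and every $\psi\in B,$
\[
C^{-1}\capa(B)\leq\kappa(\psi)\leq C\capa(B).
\]
In particular, the LRSE is admissible if and only if the error walk is recurrent.\smallskip

The LRSE itself changes when points are removed from $\Psi,$ so part (i) of the next result is not apparent from the definition of admissibility.\smallskip

\noindent\textbf{Corollary 4}. (i) If the LRSE is admissible for $\Psi$ and $n,$ then it is admissible for every nonempty closed subset of $\Psi$ and every sample size at least $n.$ (ii) If $O(t^{2})$ cells meet the ball of radius $t$ about 0, the LRSE is admissible. This covers every $\Psi$ when $d\leq2.$ (iii) If $\Psi$ is a lattice, the LRSE is admissible if and only if the rank is at most 2.

\noindent Proof: In (i) we intersect the cells with the subset. This deletes some cells and can only lower the remaining conductances, and increasing $n$ also lowers them. For (ii) choose $\psi_{B}\in B$ and put $f(B)=G_{T}(|\psi_{B}|),$ where $G_{T}(t)=(1-\log\max(1,t)/\log T)_{+}.$ For $s\leq t$ we have
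\begin{equation}
0\leq G_{T}(s)-G_{T}(t)\leq\frac{(t-s)I(s\leq T)}{\max(1,s)\log T}. \label{cut}
\end{equation}
The sums $\sum_{B^{\prime}}c(B,B^{\prime})|\psi_{B}-\psi_{B^{\prime}}|^{2}$ are bounded, so $\En(f)$ is at most a constant times
\[
(\log T)^{-2}\sum_{|\psi_{B}|\leq T}\max(1,|\psi_{B}|)^{-2}=O(1/\log T).
\]
Since $f\rightarrow1$ pointwise as $T\rightarrow\infty,$ all capacities are 0. For (iii), ranks at most 2 are covered by (ii). A lattice of higher rank contains a copy of the transient graph $\mathbb{Z}^{3}$ with conductances bounded away from 0.\smallskip

\noindent\textbf{Corollary 5}. If the error walk is transient, some nonrandomized rule has $p_{\delta}(\psi)>p(\psi)$ for every $\psi.$

\noindent Proof: We have $\kappa(\psi)>0$ for all $\psi.$ A mixture, with positive weights, of rules attaining these gains is a rule $\delta^{0}$ with $p_{\delta^{0}}>p$ everywhere. We remove the randomization as in Lindenstrauss (1966). Let $\delta$ be an extreme point of the compact convex set $\{\delta\in\mathcal{D}:p_{\delta}=p_{\delta^{0}}\}.$ Suppose two of the functions $\delta_{\psi},$ $\psi\in\Psi,$ and $1-\sum\delta_{\psi}$ exceed some $t>0$ on a set of positive measure. Choose a nonzero $h$ supported there, with $|h|\leq t,$ that is orthogonal to the one or two densities involved. Transferring $\pm h$ between the two functions leaves $p_{\delta}$ unchanged, which contradicts extremality. So the $\delta_{\psi}$ are indicators of disjoint sets, and we report any fixed value off their union.\smallskip

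For the integer lattice an improvement can be written down. The calculation does not use Theorem 3.\smallskip

\noindent\textbf{Example 1.} \textit{Integer means}

Let $\Psi=\mathbb{Z}^{d}$ with $d\geq3$ and $n=1,$ so the LRSE rounds each coordinate. Put $J(y)=y/(1+|y|^{2})$ and $v=J/m_{\ast}.$ Then $\operatorname{div}J\geq1/(1+|y|^{2}).$ As $1/m_{\ast}$ is bounded and Lipschitz, $v$ is Lipschitz, and both $v$ and its derivative $v^{\prime}$ are $O(1/(1+|y|)).$ For small $t>0$ the map $S(y)=y+tv(y)$ is thus a bi-Lipschitz bijection of $\mathbb{R}^{d}.$ Consider $\delta(x)=\hat{\psi}(S^{-1}(x)),$ which shrinks $x$ towards 0 and then rounds.

On the unit cube $Q_{\psi}$ centered at $\psi$ we have $m_{\ast}(y)=\varphi(y-\psi).$ A change of variables and a Taylor expansion in $t$ give, uniformly in $\psi,$
\begin{align*}
p_{\delta}(\psi) & =\int_{Q_{\psi}}\varphi(y+tv(y)-\psi)\det(I+tv^{\prime}(y))\,dy\\
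& =\int_{Q_{\psi}}\left[m_{\ast}+t\operatorname{div}(m_{\ast}v)+O\left(\frac{t^{2}}{1+|y|^{2}}\right)\right]dy\geq p(\psi)+\frac{t}{2}\int_{Q_{\psi}}\frac{dy}{1+|y|^{2}}
\end{align*}
once $t$ is small. So $\delta$ is strictly better at every lattice point. After the null set of ties is deleted from the sample space, this is a counterexample to the countable case of Corollary 4 in Evans and Jang (2024).

The gains have an infinite sum. By (\ref{excess}) and (\ref{weta}), it follows that for every prior $r_{\eta}(\LR)-r_{\eta}(\delta_{\eta})\rightarrow\infty$ as $\eta\rightarrow0,$ although at each $x$ the two rules eventually agree.\smallskip

In Example 1 the critical dimension is the familiar one. For other sets it can be arbitrarily large and can depend on the amount of data.\smallskip

\noindent\textbf{Example 2.} \textit{A slowly widening grid}

Let $a_{1}=0,$ $a_{k+1}-a_{k}=\sqrt{8\log(k+1)}$ and $\Psi=\{a_{1},a_{2},\ldots\}^{d}.$ We show that the LRSE is admissible if and only if
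\[
d\leq n+2.
\]
Use single points as cells and index them by $i\in\{1,2,\ldots\}^{d}.$ Then $c(i,j)\leq\prod_{r=1}^{d}q(i_{r},j_{r}),$ where $q(k,l)=\exp(-n(a_{k}-a_{l})^{2}/8).$ For $l\geq k$ we have $q(k,l)\leq(k+1)^{-n(l-k)^{2}},$ so $q$ has bounded row sums. Hence, if $\max_{r}i_{r}=k<l,$ the total conductance from $i$ to $\{j:\max_{r}j_{r}=l\}$ is at most $Cq(k,l).$ For $f(i)=G_{T}(\max_{r}i_{r}),$ (\ref{cut}) gives
\[
\En(f)\leq\frac{C}{(\log T)^{2}}\sum_{k\leq T}k^{d-1}\sum_{l>k}\frac{(l-k)^{2}}{k^{2}}q(k,l)\leq\frac{C^{\prime}}{(\log T)^{2}}\sum_{k\leq T}k^{d-n-3}.
\]
This tends to 0 when $d\leq n+2.$

For $d>n+2$ we use the flow of Levin and Peres (2010). Run a P\'{o}lya urn from $(1,\ldots,1),$ and let the flow on an edge be the probability that the urn traverses it. After $k$ draws the urn is uniform on $\binom{k+d-1}{d-1}$ states. So the edges for the next draw carry total flow 1, and each carries at most $C(k+1)^{1-d}.$ Their conductances are at least $\Phi(-\sqrt{2n\log(k+2)}).$ The energy $\sum(\text{flow})^{2}/c$ is therefore at most a constant times $\sum_{k}(k+2)^{n+1-d}\sqrt{\log(k+2)},$ which is finite.

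\section{Admissibility under Prior-based Loss Functions: The Group Case}

In the normal model the largest relative belief ratio can be arbitrarily close to the next largest. We now consider a model where the two always differ by a fixed factor.

Let $\Psi$ be an infinite group with a finite symmetric generating set $S$ that omits the identity $e.$ Let $|\psi|$ denote word length, $s_{k}$ the number of elements of length $k,$ and $\tau=\lim s_{k}^{1/k}$ the growth rate. For a fixed $\lambda>1,$ we observe $x=\psi$ with probability $\lambda/(\lambda+\#S),$ and $x=\psi s$ with probability $1/(\lambda+\#S)$ for each $s\in S.$ Then $\LR(x)=x$ is the unique maximizer for every $x.$ The proof below adapts the use of geodesics in Lyons (1995), where $\tau$ appears as the critical bias of a random walk.\smallskip

\noindent\textbf{Theorem 6}. The LRSE is admissible among randomized rules if and only if $\lambda>\tau.$ If $\lambda\leq\tau,$ its probability of being correct at any one chosen point can be doubled without being lowered at any other.

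\noindent Proof: Here $R(w)=(\lambda+\#S)^{-1}\sum_{x}\rho(x),$ where
\[
\rho(x)=(\max_{s\in S}w(xs)-\lambda w(x))_{+}.
\]
If $\lambda>\tau,$ then $w(\psi)=\lambda^{-|\psi|}$ is positive and summable with $R(w)=0,$ and admissibility follows from (\ref{excess}).

Suppose $\lambda\leq\tau.$ By left invariance it is enough to bound $\kappa(e).$ Let $w\geq0$ have finite support with $w(e)=1,$ and fix $\beta\in(1,\lambda).$ Since $s_{k}\beta^{-k}\rightarrow\infty,$ there are arbitrarily large $k$ at which this sequence exceeds all its earlier terms, so that $s_{k-j}\leq\beta^{-j}s_{k}$ for $0\leq j\leq k.$ Take such a $k$ beyond the support of $w.$ Choose $X_{k}$ uniformly among the elements of length $k,$ and let $e=X_{0},\ldots,X_{k}$ be a geodesic. If $X_{j}=x,$ then $|x|=j$ and $|x^{-1}X_{k}|=k-j.$ Hence $P(X_{j}=x)\leq s_{k-j}/s_{k}\leq\beta^{-j}.$

Iterating $w(X_{j-1})\leq\lambda w(X_{j})+\rho(X_{j})$ gives $1\leq\sum_{j=1}^{k}\lambda^{j-1}\rho(X_{j}).$ Taking expectations gives $\lambda\leq\sum_{x}(\lambda/\beta)^{|x|}\rho(x).$ As $\rho$ has finite support, we can let $\beta\uparrow\lambda$ to get $R(w)\geq\lambda/(\lambda+\#S)=p(e).$ Theorem 1 completes the proof.\smallskip

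\noindent\textbf{Example 3.} \textit{Free and abelian groups}

The free group on two generators has $\tau=3.$ With $\lambda=2$ the LRSE is correct with probability $1/3,$ while deleting the last letter of $x$ is correct with probability at least $1/2.$ This is a variant of the Flatland example of Stone (1976). On $\mathbb{Z}^{d}$ we have $\tau=1,$ so the LRSE is admissible for every $d$ and every $\lambda>1.$ Yet the pairwise error probabilities between neighbors are bounded away from 0, so the walk built from them is transient for $d\geq3.$ Thus the criterion of Theorem 3 does not hold for all models.

\section{Conclusions}

Agreement with a Bayes rule at each data value, for all small $\eta,$ does not make the LRSE admissible. The correct condition is that, for some marginal prior, its excess prior risk vanishes along a sequence of values of $\eta.$ For a normal mean this is decided by the distances between the possible values, through the recurrence of the error walk. The LRSE is always admissible on the line and in the plane, and in higher dimensions admissibility is retained as more data are collected. We have not treated continuous $\Psi,$ nor determined which other location families obey the criterion of Theorem 3.

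\section*{Appendix}

Rescaling by $\sqrt{n}$ changes only $D$ and $N,$ so we take $n=1$ and $m_{\psi}(x)=\varphi(x-\psi).$ The letter $C$ denotes constants depending only on $d,D$ and $N.$ A ball of radius $t$ meets at most $C(1+t)^{d}$ cells, so
\begin{equation}
\sum_{B^{\prime}}c(B,B^{\prime})\leq\sum_{B^{\prime}}e^{-\dist(B,B^{\prime})^{2}/32}\leq C. \label{sum}
\end{equation}
We use the standard facts about Mills' ratio that $e^{L^{2}/8}\Phi(-L/2)$ is decreasing in $L\geq0$ and that
\begin{equation}
C^{-1}e^{-L^{2}/8}\leq(1+L)\Phi(-L/2)\leq Ce^{-L^{2}/8}. \label{mills}
\end{equation}

Two lemmas are needed, one for each inequality in Theorem 3. Their constants do not depend on how closely the points of $\Psi$ are spaced.\medskip

\noindent\textbf{Lemma 7}. Let $S\subset\Psi$ be compact with diameter at most $6D+1,$ and let $R_{S}$ be the functional $R$ for the parameter set $S.$ If $g:S\rightarrow[0,\infty)$ is $\lambda$-Lipschitz, then $R_{S}(g^{2})\leq C\lambda^{2}.$

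\noindent Proof: Translate so that $0\in S.$ Then $\varphi(x-\psi)\leq Ce^{-|x|^{2}/4}$ for $\psi\in S.$ Put $a=\min g$ and $b=\max g\leq a+C\lambda.$ If $a\leq\lambda,$ then $R_{S}(g^{2})\leq Cb^{2}\leq C\lambda^{2}.$ Otherwise $b\leq Ca,$ and $u=2\log g$ is $\sigma$-Lipschitz with $\sigma=2\lambda/a\leq2.$

Let $h(x)=\max_{\psi\in S}(\langle x,\psi\rangle-|\psi|^{2}/2).$ The maximum is attained at a point $\zeta$ of $S$ nearest to $x.$ Let $v_{1},\ldots,v_{d}$ be the standard basis vectors multiplied by $\sigma\sqrt{d}.$ For each $\psi\in S,$ one of the vectors $v=\pm v_{k}$ satisfies $u(\psi)-u(\zeta)\leq\sigma|\psi-\zeta|\leq\langle v,\psi-\zeta\rangle,$ and then
\[
\log\frac{g(\psi)^{2}\varphi(x-\psi)}{g(\zeta)^{2}\varphi(x-\zeta)}\leq h(x+v)-h(x)-\langle v,\zeta\rangle.
\]
The right side is nonnegative for every $v,$ so it is bounded by its sum over the $2d$ choices. Using $s-t\leq s\log(s/t)$ for $s\geq t>0,$ we obtain
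\[
R_{S}(g^{2})\leq Cb^{2}\sum_{k=1}^{d}\int e^{-|x|^{2}/4}[h(x+v_{k})+h(x-v_{k})-2h(x)]\,dx.
\]
A change of variables moves each second difference onto $e^{-|x|^{2}/4}.$ Since $|h(x)|\leq C(1+|x|)$ and $|v_{k}|\leq2\sqrt{d},$ each integral is at most $C\sigma^{2}.$ Finally, $b^{2}\sigma^{2}\leq C\lambda^{2}.$\medskip

The second lemma bounds oscillation by excess risk. It is related to the stability inequalities for optimal transport of Delalande and M\'{e}rigot (2023), but we need the sharp dependence on the length of a gap and give a direct proof. Fix a finitely supported $w\geq0.$ For $\psi\in\Psi$ let $F(\psi)$ be the smallest median of $w(\hat{\psi}(\psi+Z))^{1/2},$ where $Z$ is uniform on the unit ball. Let $T(\psi,\psi^{\prime})$ be the set of points within distance 1 of the segment $[\psi,\psi^{\prime}].$\medskip

\noindent\textbf{Lemma 8}. For all $\psi,\psi^{\prime}\in\Psi,$
\[
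(F(\psi)-F(\psi^{\prime}))^{2}\leq C(1+|\psi-\psi^{\prime}|)\int_{T(\psi,\psi^{\prime})}\frac{\epsilon_{w}(x)}{m_{\ast}(x)}\,dx.
\]

\noindent Proof: We may suppose $a=F(\psi)<b=F(\psi^{\prime}).$ Put $L=|\psi-\psi^{\prime}|,$ $\ell=1+L$ and $\rho=\epsilon_{w}/m_{\ast}.$ Let $v$ be $w$ truncated below at $(a+b)^{2}/4$ and above at $b^{2},$ and put $V(x)=v(\hat{\psi}(x)).$ By (\ref{clip}), $\epsilon_{v}/m_{\ast}\leq\rho.$

With $K(x,y)=\langle x-y,\hat{\psi}(x)-\hat{\psi}(y)\rangle$ we have the identity
\[
\frac{\varphi(y-\hat{\psi}(x))}{m_{\ast}(y)}\cdot\frac{\varphi(x-\hat{\psi}(y))}{m_{\ast}(x)}=e^{-K(x,y)}.
\]
Both factors are at most 1. So $K\geq0$ and each factor is at least $1-K(x,y).$ It follows that $\rho(y)\geq V(x)(1-K(x,y))-V(y),$ and hence
\begin{equation}
V(x)-V(y)\leq\rho(y)+b^{2}K(x,y). \label{step}
\end{equation}

Let $k=\lceil128b\ell^{2}/(b-a)\rceil,$ so that $\ell\leq k\leq129b\ell^{2}/(b-a).$ Let $X_{0}=\psi+Z$ and $X_{k}=\psi^{\prime}+Z^{\prime},$ where $Z^{\prime}$ is an independent copy of $Z,$ and put $X_{j}=X_{0}+(j/k)(X_{k}-X_{0}).$ The steps are equal, so the following sum telescopes:
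\[
\sum_{j<k}K(X_{j+1},X_{j})=\frac{K(X_{k},X_{0})}{k}\leq\frac{(L+2)(L+4)}{k}\leq\frac{8\ell^{2}}{k}.
\]
Here we used $|\hat{\psi}(X_{0})-\psi|\leq2$ and $|\hat{\psi}(X_{k})-\psi^{\prime}|\leq2.$ Summing (\ref{step}) along the chain gives
\[
(V(X_{k})-V(X_{0}))_{+}\leq\sum_{j<k}\rho(X_{j})+b(b-a)/16.
\]
Since $a$ and $b$ are medians, with probability at least $1/4$ the left side equals $b^{2}-(a+b)^{2}/4\geq b(b-a)/2.$ Therefore $b(b-a)/16\leq\sum_{j<k}E\rho(X_{j}).$

Each $X_{j}$ lies in the unit ball centered at $\psi+(j/k)(\psi^{\prime}-\psi).$ Its density is at most $C,$ because one of the coefficients of $Z$ and $Z^{\prime}$ is at least $1/2.$ Any point lies in at most $\min(k,1+2k/L)\leq5k/\ell$ of these $k$ balls. So
\[
\frac{b(b-a)}{16}\leq\frac{Ck}{\ell}\int_{T(\psi,\psi^{\prime})}\rho\,dx\leq\frac{Cb\ell}{b-a}\int_{T(\psi,\psi^{\prime})}\rho\,dx,
\]
which is the assertion.\medskip

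\noindent\textbf{Proof of Theorem 3, upper bound}: Fix $\psi_{0}\in B_{0}$ and a finitely supported $f$ with $f(B_{0})=1.$ Truncation does not increase energy, so assume $0\leq f\leq1.$ On $\Psi$ define
\[
\chi_{A}(\psi)=\frac{(1-\dist(\psi,A))_{+}}{\sum_{A^{\prime}}(1-\dist(\psi,A^{\prime}))_{+}},\qquad g=\sum_{A}f(A)\chi_{A},
\]
where the sums run over cells. The denominator is at least 1 and has at most $N$ nonzero terms, so each $\chi_{A}$ is $C$-Lipschitz. Put
\begin{align*}
o(B) & =\max\{|f(A)-f(B)|:\dist(A,B)\leq1\},\\
\Delta(B,B^{\prime}) & =|f(B)-f(B^{\prime})|+o(B)+o(B^{\prime}).
\end{align*}
Cells within distance 1 have conductance at least $\Phi(-1/2).$ Together with (\ref{sum}) this gives
\begin{equation}
\sum_{B}o(B)^{2}\leq C\En(f),\qquad\sum_{B,B^{\prime}}c(B,B^{\prime})\Delta(B,B^{\prime})^{2}\leq C\En(f). \label{osc}
\end{equation}
From $g(\psi)-g(\psi^{\prime})=\sum_{A}(\chi_{A}(\psi)-\chi_{A}(\psi^{\prime}))(f(A)-f(B))$ we get
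\begin{equation}
|g(\psi)-g(\psi^{\prime})|\leq C\min(1,|\psi-\psi^{\prime}|)\Delta(B,B^{\prime}) \label{lip}
\end{equation}
for $\psi,\psi^{\prime}$ in $B\cup B^{\prime},$ and by continuity in its closure.

Now $R(g^{2})\leq\sum_{B,B^{\prime}}J(B,B^{\prime}),$ where
\[
J(B,B^{\prime})=\int_{\{\hat{\psi}(x)\in B\}}\Big(\sup_{\psi\in B^{\prime}}g(\psi)^{2}\varphi(x-\psi)-g(\hat{\psi}(x))^{2}m_{\ast}(x)\Big)_{+}dx.
\]
We claim that
\begin{equation}
J(B,B^{\prime})\leq Cc(B,B^{\prime})\Delta(B,B^{\prime})^{2}. \label{pair}
\end{equation}
Put $L=\dist(B,B^{\prime}).$ If $L\leq4D+1,$ let $S$ be the closure of $B\cup B^{\prime}.$ Then $J(B,B^{\prime})\leq R_{S}(g^{2})$ and $c(B,B^{\prime})\geq1/C,$ so (\ref{pair}) follows from (\ref{lip}) and Lemma 7.

Suppose $L>4D+1.$ Put $m_{B}(x)=\sup_{\psi\in B}\varphi(x-\psi),$ $s=\log(m_{B}/m_{B^{\prime}}),$ $a=\inf_{B}g$ and $b=\sup_{B^{\prime}}g.$ On the domain of integration $m_{\ast}=m_{B}$ and $s\geq0,$ and the integrand is at most
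\[
(m_{B}m_{B^{\prime}})^{1/2}(b^{2}e^{-s/2}-a^{2}e^{s/2})_{+}.
\]
Pick $\psi\in B$ and $\psi^{\prime}\in B^{\prime}.$ Write $x=(\psi+\psi^{\prime})/2+y+tu,$ where $u=(\psi-\psi^{\prime})/|\psi-\psi^{\prime}|$ and $y\perp u.$ All midpoints of pairs from $B\times B^{\prime}$ are within $D$ of $(\psi+\psi^{\prime})/2,$ so
\[
(m_{B}(x)m_{B^{\prime}}(x))^{1/2}=\sup_{\zeta\in B,\,\zeta^{\prime}\in B^{\prime}}\varphi\Big(x-\frac{\zeta+\zeta^{\prime}}{2}\Big)e^{-|\zeta-\zeta^{\prime}|^{2}/8}\leq Ce^{-L^{2}/8-|y|^{2}/4}.
\]
Also, $s$ is the supremum of $\langle x,\zeta\rangle-|\zeta|^{2}/2$ over $B$ minus the same supremum over $B^{\prime}.$ For fixed $y$ it is therefore Lipschitz in $t$ and increases at rate at least $|\psi-\psi^{\prime}|-2D\geq L/2.$ We change variables from $t$ to $s$ and use
\[
\int_{0}^{\infty}(b^{2}e^{-s/2}-a^{2}e^{s/2})_{+}\,ds=2(b-a)_{+}^{2}
\]
to get $J(B,B^{\prime})\leq CL^{-1}e^{-L^{2}/8}(b-a)_{+}^{2}.$ Now (\ref{mills}) and (\ref{lip}) give (\ref{pair}).

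By (\ref{osc}) and (\ref{pair}), $R(g^{2})\leq C\En(f).$ The support of $g$ may be infinite but it is bounded, so $\sup_{\psi}g(\psi)^{2}m_{\psi}$ is integrable. Monotone convergence in each of the two terms of $\epsilon_{w}$ shows that $R(g^{2}I_{H})\rightarrow R(g^{2})$ as finite sets $H$ increase to $\Psi.$ Theorem 1 then gives $\kappa(\psi_{0})g(\psi_{0})^{2}\leq C\En(f).$ Finally, $|1-g(\psi_{0})|\leq o(B_{0})$ and $\kappa\leq1,$ so
\[
\kappa(\psi_{0})\leq2\kappa(\psi_{0})g(\psi_{0})^{2}+2o(B_{0})^{2}\leq C\En(f).
\]
Taking the infimum over $f$ proves the upper bound.\medskip

\noindent\textbf{Proof of Theorem 3, lower bound}: Fix $\psi_{0}\in B_{0}$ and a finitely supported $w\geq0$ with $w(\psi_{0})=1.$ Choose $\psi_{B}\in B$ for each cell, with $\psi_{B_{0}}=\psi_{0},$ and put $f(B)=F(\psi_{B}).$ Since $F$ vanishes at distance more than 2 from the support of $w,$ the function $f$ has finite support and $\En(f)<\infty.$ The main task is to show that
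\begin{equation}
\En(f)\leq CR(w). \label{goal}
\end{equation}

Let $U(B)$ be the integral of $\epsilon_{w}$ over the ball of radius $D+1$ about $\psi_{B}.$ These balls have bounded overlap, and $m_{\ast}\geq1/C$ on them. Using Lemma 8 we get
\begin{equation}
(F(\psi)-f(B))^{2}\leq CU(B)\text{ for }\psi\in B,\qquad\sum_{B}U(B)\leq CR(w). \label{local}
\end{equation}

For each unordered pair of distinct cells choose \textit{ends} $\psi\in B$ and $\psi^{\prime}\in B^{\prime}$ whose distance $L=|\psi-\psi^{\prime}|$ satisfies $c(B,B^{\prime})\leq2\Phi(-L/2).$ The tubes $T(\psi,\psi^{\prime})$ can overlap too much for Lemma 8 to be summed over all pairs. So we first discard some pairs, by a rule modelled on the graph of Gabriel and Sokal (1969). Let $\Lambda\geq8.$ Call a pair \textit{blocked} if there is $\zeta\in\Psi$ for which $\alpha=|\zeta-\psi|$ and $\beta=|\zeta-\psi^{\prime}|$ satisfy
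\begin{equation}
\min(\alpha,\beta)\geq\Lambda,\qquad\alpha^{2}+\beta^{2}\leq L^{2}+\min(\alpha,\beta)^{2}/2. \label{block}
\end{equation}
Call it \textit{clear} otherwise.

For a blocked pair let $A$ be the cell containing $\zeta.$ Since $L^{2}\geq\alpha^{2}+\beta^{2}/2,$ the monotonicity of Mills' ratio gives
\[
c(B,B^{\prime})\leq2\Phi(-\alpha/2)e^{-\beta^{2}/16}\leq2e^{-\Lambda^{2}/32}c(B,A)e^{-\dist(A,B^{\prime})^{2}/32}.
\]
The same holds with $B$ and $B^{\prime}$ exchanged. Apply these two bounds to the two terms on the right of
\[
(f(B)-f(B^{\prime}))^{2}\leq2(f(B)-f(A))^{2}+2(f(B^{\prime})-f(A))^{2}.
\]
By (\ref{sum}), the blocked pairs then contribute to $\En(f)$ at most
\[
4e^{-\Lambda^{2}/32}\sum_{B,A}c(B,A)(f(B)-f(A))^{2}\sum_{B^{\prime}}e^{-\dist(A,B^{\prime})^{2}/32}\leq Ce^{-\Lambda^{2}/32}\En(f).
\]
Fix $\Lambda,$ depending only on $d,D$ and $N,$ so that this is at most $\En(f)/2.$ The clear pairs then carry at least half of the energy. Combining (\ref{sum}), (\ref{mills}), (\ref{local}) and Lemma 8, we obtain
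\[
\En(f)\leq CR(w)+C\sum_{\text{clear}}e^{-L^{2}/8}\int_{T(\psi,\psi^{\prime})}\frac{\epsilon_{w}(x)}{m_{\ast}(x)}\,dx.
\]
Fix $x$ and put $\zeta=\hat{\psi}(x)$ and $r=|x-\zeta|,$ so that $m_{\ast}(x)=\varphi(0)e^{-r^{2}/2}.$ To prove (\ref{goal}) it is enough to show that
\begin{equation}
\sum_{\text{clear}:\ x\in T(\psi,\psi^{\prime})}e^{r^{2}/2-L^{2}/8}\leq C. \label{overlap}
\end{equation}

First we show that each pair in (\ref{overlap}) has an end within $\Lambda$ of $\zeta.$ Let $q$ be the point of $[\psi,\psi^{\prime}]$ nearest to $x,$ and put $y=x-q,$ so $|y|\leq1.$ If $q$ is an end, then $|\zeta-q|\leq2.$ Otherwise $y\perp\psi-\psi^{\prime},$ and we label the ends so that $q$ lies between $\psi$ and the midpoint $z.$ Suppose that $k=\min(\alpha,\beta)\geq\Lambda,$ with $\alpha,\beta$ the distances from $\zeta$ to the ends. The function $H(\xi)=|\xi-\zeta|^{2}-|\xi-\psi|^{2}$ is affine and $H(\psi)=\alpha^{2}\geq k^{2}.$ Since (\ref{block}) fails, $H(z)=(\alpha^{2}+\beta^{2}-L^{2})/2>k^{2}/4.$ Hence $H(q)>k^{2}/4.$ Also
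\[
H(x)-H(q)=2\langle y,\psi-\zeta\rangle=2\langle y,\psi^{\prime}-\zeta\rangle\geq-2k.
\]
So $H(x)>k^{2}/4-2k\geq0,$ which contradicts the fact that $\zeta$ is nearest to $x.$

Now relabel the ends so that $|\psi-\zeta|\leq\Lambda.$ There are at most $C$ possibilities for $B,$ so we fix $B$ and sum over $B^{\prime}.$ If $r\leq\Lambda+2,$ then (\ref{overlap}) follows from (\ref{sum}), so assume $r>\Lambda+2.$ The terms with $L\geq4r$ are at most $e^{-3L^{2}/32},$ and (\ref{sum}) bounds their sum as well.

Consider the terms with $L<4r.$ The vectors $q-\psi$ and $x-\zeta$ differ by at most $\Lambda+1<r.$ So $q\neq\psi,$ and their directions $(\psi^{\prime}-\psi)/L$ and $u=(x-\zeta)/r$ differ by at most $2(\Lambda+1)/r.$ Therefore
\[
|\psi^{\prime}-(\zeta+Lu)|\leq\Lambda+8(\Lambda+1).
\]
As $\zeta$ and $u$ depend only on $x,$ at most $C$ cells $B^{\prime}$ have $L$ in any given interval of length 1. Moreover, $x$ is within $(L^{2}/4+1)^{1/2}$ of an end, so $L\geq L_{0}=2(r^{2}-1)^{1/2}$ and
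\[
r^{2}/2-L^{2}/8=1/2-(L^{2}-L_{0}^{2})/8\leq1/2-(L-L_{0})^{2}/8.
\]
Summing over the intervals $[L_{0}+j,L_{0}+j+1),$ $j\geq0,$ proves (\ref{overlap}), and hence (\ref{goal}).

To finish, note that $w(\hat{\psi}(x))\leq f(B_{0})^{2}$ on at least half of the unit ball about $\psi_{0}.$ On that set $\epsilon_{w}(x)\geq\varphi(0)(e^{-1/2}-f(B_{0})^{2}).$ Thus $1\leq C(f(B_{0})^{2}+R(w)).$ We have $\capa(B_{0})f(B_{0})^{2}\leq\En(f)$ by definition and $\capa(B_{0})\leq C$ by (\ref{sum}), so
\[
\capa(B_{0})\leq C(\En(f)+R(w))\leq CR(w).
\]
Taking the infimum over $w$ and applying Theorem 1 proves the lower bound.

\begin{center}
{\LARGE References}
\end{center}

\begin{description}
\item[ ] Blackwell, D. (1951). On the translation parameter problem for discrete variables. Ann. Math. Statist., 22, 393--399.

\item[ ] Blyth, C.R. (1951). On minimax statistical decision procedures and their admissibility. Ann. Math. Statist., 22, 22--42.

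\item[ ] Brown, L.D. (1966). On the admissibility of invariant estimators of one or more location parameters. Ann. Math. Statist., 37, 1087--1136.

\item[ ] Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. Ann. Math. Statist., 42, 855--903.

\item[ ] Choirat, C. and Seri, R. (2012). Estimation in discrete parameter models. Statist. Sci., 27, 278--293.

\item[ ] Delalande, A. and M\'{e}rigot, Q. (2023). Quantitative stability of optimal transport maps under variations of the target measure. Duke Math. J., 172, 3321--3357.

\item[ ] Eaton, M.L. (1992). A statistical diptych: admissible inferences -- recurrence of symmetric Markov chains. Ann. Statist., 20, 1147--1179.

\item[ ] Evans, M. and Jang, G.H. (2011). Inferences from prior-based loss functions. arXiv:1104.3258.

\item[ ] Evans, M. and Jang, G.H. (2024). Relative belief inferences from decision theory. arXiv:2406.08732.

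\item[ ] Gabriel, K.R. and Sokal, R.R. (1969). A new statistical approach to geographic variation analysis. Systematic Zoology, 18, 259--278.

\item[ ] Hammersley, J.M. (1950). On estimating restricted parameters. J. Roy. Statist. Soc. B, 12, 192--240.

\item[ ] Joshi, V.M. (1967). Inadmissibility of the usual confidence sets for the mean of a multivariate normal population. Ann. Math. Statist., 38, 1868--1875.

\item[ ] Khan, R.A. (1973). On some properties of Hammersley's estimator of an integer mean. Ann. Statist., 1, 756--762.

\item[ ] Levin, D.A. and Peres, Y. (2010). P\'{o}lya's theorem on random walks via P\'{o}lya's urn. Amer. Math. Monthly, 117, 220--231.

\item[ ] Lindenstrauss, J. (1966). A short proof of Liapounoff's convexity theorem. J. Math. Mech., 15, 971--972.

\item[ ] Lyons, R. (1995). Random walks and the growth of groups. C. R. Acad. Sci. Paris S\'{e}r. I Math., 320, 1361--1366.

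\item[ ] Roshka, O. (2026). Beyond Brown's radial tests: admissibility, parabolicity, and a doubling-Poincar\'{e} prior that neither test decides. arXiv:2610.34309.

\item[ ] Stein, C. (1955). A necessary and sufficient condition for admissibility. Ann. Math. Statist., 26, 518--522.

\item[ ] Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. Proc. Third Berkeley Symp. Math. Statist. Probab., 1, 197--206.

\item[ ] Stone, M. (1976). Strong inconsistency from uniform priors. J. Amer. Statist. Assoc., 71, 114--116.

\item[ ] Takanashi, K. and McAlinn, K. (2023). Inadmissibility and transience. arXiv:2310.17891.

\item[ ] Woess, W. (2000). Random Walks on Infinite Graphs and Groups. Cambridge University Press, Cambridge.
\end{description}

\end{document}
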